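\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
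\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\Pin}{\widehat{\bP}^{\bS,\bS}}
\newcommand{\Pout}{\widehat{\bP}^{\bS,\bI-\bS}}

\title{An elementary proof of community recovery from\\ individual-centered partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a social network may know only the edges that touch one of their friends. Han, Wang, Yang and Tong showed that this view can suffice for global community detection. Under a stochastic block model with $n$ nodes and edge density $p\gg n^{-1/2}$, their spectral algorithm misclusters a fraction $O(1/(np^2))$ of the nodes. We give a short, self-contained proof of this theorem, with the same algorithm, rate and range of $p$. The signal is bounded from below by inverting one block matrix. The noise is bounded from above by plain union bounds, which suffice because the individual has only $O(np)$ friends. No theorem on the spectra of random graphs is used. The proof also gives an exponentially small failure probability and shows that one of the original assumptions is redundant.
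\end{abstract}

\noindent\textbf{Keywords:} community detection, partial information, spectral clustering

\section{Introduction}

Guarantees for community detection are usually stated for an analyst who holds the entire network. A person inside the network holds much less. \citet{HWYT} model such a person by revealing the paths of length at most two that start from them, so that an edge is visible exactly when one of its endpoints is a friend of that person. In a sparse network almost all edges are hidden, and the set of hidden pairs is itself random.

Related patterns of missing edges arise in egocentric sampling \citep{WLZ,CL} and in column subsampling \citep{Qing}, and the individual-centered framework has been extended to latent space models by \citet{WHWW}. Those papers study other estimators. Our subject is the main result of \citet[Theorem 3]{HWYT}, which concerns the stochastic block model (SBM) of \citet{HLL} with $K$ communities. Their algorithm embeds the nodes with $2K$ eigenvectors of the visible graph, clusters friends and non-friends separately, and matches the two sets of clusters. The theorem states that its misclustering rate is $O(1/(np^2))$ whenever the edge density satisfies $p\gg n^{-1/2}$.

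The original proof is the only one we know of. It describes the eigenvectors of the signal through a quadratic eigenvalue problem, obtains an orthogonal system of them by a random perturbation and a limit, and estimates the roots of a determinant equation. It controls the noise by the combinatorial spectral bound of \citet[Theorem 5.2]{LR}. For the matching step, it expands the estimated edge densities into sums over correctly and incorrectly clustered nodes. We replace each of these three parts.
\begin{itemize}
\item \emph{Signal.} No eigenvector is computed. The signal reduces to a $2K\times2K$ matrix whose inverse can be written down, and this gives its rank, its column space and the required eigenvalue bound at once.
\item \emph{Noise.} Only $O(np)$ columns of the noise matrix matter. A net in that dimension has $e^{O(np)}$ points, so a scalar exponential moment replaces the spectral bound for the full graph.
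\item \emph{Matching.} The edge densities are estimated uniformly over sets of friends, so the dependence of the clusters on the data needs no attention.
\end{itemize}

The individual tools are known. From \citet[Lemmas 2.1 and 5.3]{LR} we take the use of normalized block indicators and the idea of counting errors relative to the size of each block, which refines the centroid argument of \citet{RCY}. A net on the short side of a tall matrix and the inequality $e^u\le u+e^{u^2}$ are textbook devices \citep{Ver}, and linearizing a square by a Gaussian variable is also standard \citep[e.g.,][]{HKZ}. The union bound over pairs of sets is the usual cut norm argument \citep[e.g.,][Lemma 4.1]{GV}. Our contribution is to show that these tools and one explicit inverse prove the whole theorem.

Section~\ref{sec:setup} sets up the model and bounds the noise and the signal. Section~\ref{sec:main} presents the algorithm and the theorem, and Section~\ref{sec:disc} contains a short discussion. Complete proofs are given in the Appendix.

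\section{Setup and preliminary results}\label{sec:setup}

\subsection{Notations}

We write $\bX(i)$, $\sigma_j(\bX)$, $\|\bX\|$ and $\|\bX\|_F$ for the $i$th row, the $j$th largest singular value, the spectral norm and the Frobenius norm of a matrix $\bX$. For vectors, $\|\cdot\|$ is the Euclidean norm. The indicator vector of a set $\cI\subset[n]=\{1,\dots,n\}$ is $\one_\cI$, and $\be_k$ is a standard basis vector. The constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $K$ and on the constant $c$ in Condition~\ref{cond} below. Throughout, $n$ is sufficiently large.

\subsection{The partial adjacency matrix and its noise term}

Let $\cV_1,\dots,\cV_K$ be a partition of $[n]$ into communities, with $K$ fixed and $1\in\cV_1$, and let $\bPi=(\one_{\cV_1},\dots,\one_{\cV_K})$. The adjacency matrix $\bA=(a_{ij})$ is symmetric, its entries on and above the diagonal are independent Bernoulli variables, and $\E\bA=\bPi\bP\bPi^\top$ for a symmetric $K\times K$ matrix $\bP=(p_{kl})$ that may depend on $n$. Put
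\[
p=\max_{k,l}p_{kl},\qquad \eps=\frac1{\sqrt n\,p},\qquad \bDel=\bA-\E\bA .
\]
Our only assumption is Condition 4 of \citet{HWYT}, written with a single constant.

\begin{cond}\label{cond}
We have $\eps\to0$, and for some constant $c\in(0,1)$,
\[
\min_k p_{1k}\ge cp,\qquad \min_k|\cV_k|\ge cn,\qquad \sigma_K(\bP)\ge cp,\qquad p\le1-c .
\]
\end{cond}

Let $\cN=\{i:a_{1i}=1\}$ be the set of neighbors of individual 1, and let $\bS=\diag(a_{11},\dots,a_{1n})$. The partial adjacency matrix and its signal term are
\[
\bB=\bA\bS+\bS\bA(\bI-\bS),\qquad \bB_E=(\E\bA)\bS+\bS(\E\bA)(\bI-\bS).
\]
They are obtained from $\bA$ and $\E\bA$ by setting the block $\cN^c\times\cN^c$ to zero. Since $\bDel$ is symmetric,
\begin{equation}\label{eq:noise}
\|\bB-\bB_E\|\le2\|\bDel\bS\| .
\end{equation}
The neighborhood cuts each community into $\cN_k=\cV_k\cap\cN$ and $\cF_k=\cV_k\setminus\cN$. We call these $2K$ sets \emph{cells}. The next lemma contains all the probability that we need.

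\begin{lem}\label{lem:prob}
Under Condition~\ref{cond}, the following hold on an event $\Omega$ of probability at least $1-(2K+6)e^{-c^4np/36}$:
\begin{itemize}
\item[(a)] $|\cN|\le2np$, and $|\cN_k|\ge c^2np/2$ and $|\cF_k|\ge c^2n/2$ for all $k$;
\item[(b)] $\|\bDel\bS\|\le35\sqrt{np}$;
\item[(c)] $|\one_\cI^\top\bDel\one_\cJ|\le28\,\eps n^2p^3$ for all $\cI,\cJ\subset\cN$.
\end{itemize}
\end{lem}

From now on Condition~\ref{cond} is in force, and all arguments are deterministic on $\Omega$.

\subsection{Spectral properties of the signal term}

\begin{lem}\label{lem:signal}
On $\Omega$, the matrix $\bB_E$ has rank $2K$, its column space is spanned by the indicators of the cells, and $\sigma_{2K}(\bB_E)\gtrsim np^{3/2}$.
\end{lem}

Let the columns of $\bQ$ be orthonormal eigenvectors for the $2K$ non-zero eigenvalues of $\bB_E$. Let the columns of $\bW$ be orthonormal eigenvectors for the $2K$ eigenvalues of $\bB$ of largest magnitude. Take a singular value decomposition $\bQ^\top\bW=\bO_1\boldsymbol{\Sigma}\bO_2^\top$ and put $\bO=\bO_1\bO_2^\top$. The ratio of the noise level $\sqrt{np}$ to the signal level $np^{3/2}$ is $\eps$, which leads to the following bound.

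\begin{lem}\label{lem:pert}
On $\Omega$, we have $\|\bW-\bQ\bO\|_F\lesssim\eps$.
\end{lem}

This estimate is Lemma 6 of \citet{HWYT}, where it is deduced from the theorem of \citet{DK}. We include the standard direct argument for a low-rank signal.

\begin{rmk}
Although we do not need it, the factorization behind Lemma~\ref{lem:signal} also yields the description of the eigenvectors in \citet[Theorem 1]{HWYT}. Let $\E\bA=\bV\bD\bV^\top$ be any reduced eigendecomposition of rank $K$, and suppose that $\bGam=\bV^\top\bS\bV$ and $\bI-\bGam$ are invertible. Then $\bZ=(\bS\bV,(\bI-\bS)\bV)$ has full column rank, and
\[
\bB_E=\bZ\begin{pmatrix}\bD&\bD\\ \bD&0\end{pmatrix}\bZ^\top,\qquad
\bB_E\bZ=\bZ\bT,\qquad
\bT=\begin{pmatrix}\bD\bGam&\bD(\bI-\bGam)\\ \bD\bGam&0\end{pmatrix}.
\]
So $\bB_E$ has rank $2K$, and its eigenvectors with eigenvalue $1/x$ are the non-zero vectors $\bZ\bq$ with $(\bI-x\bT)\bq=0$. In blocks, this says $\bq_2=x\bD\bGam\bq_1$ and $\bH(x)\bq_1=0$, where $\bH(x)=\bI-x\bD\bGam-x^2\bD(\bI-\bGam)\bD\bGam$. Taking a Schur complement gives $\det\bH(x)=\det(\bI-x\bT)$.
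\end{rmk}

\section{Community detection under partial information}\label{sec:main}

\subsection{The algorithm}

We restate Algorithm 2 of \citet{HWYT}. As in their analysis, the $k$-means problems are solved exactly. Ties may be broken arbitrarily.

\begin{alg}[Han, Wang, Yang and Tong]\label{alg}\leavevmode
\begin{enumerate}
\item Find $\bC$ minimizing $\|\bW-\bC\|_F$ among the $n\times2K$ matrices with at most $K$ distinct rows in $\cN$ and at most $K$ distinct rows in $\cN^c$. Equal rows define clusters $\fc_1,\dots,\fc_K$ of $\cN$ and $\fd_1,\dots,\fd_K$ of $\cN^c$.
\item Let $\Pin_{kl}$ and $\Pout_{kl}$ be the averages of the entries of $\bB$ over $\fc_k\times\fc_l$ and $\fc_k\times\fd_l$, respectively.
\item Find a permutation $f$ of $[K]$ minimizing
\[
\Phi(f)=\Big(\sum_{k,l}\big(\Pin_{f(k)f(l)}-\Pout_{f(k)\,l}\big)^2\Big)^{1/2}.
\]
\item Return the membership matrix $\widehat\bPi$ of the communities $\fc_{f(l)}\cup\fd_l$, $l\in[K]$.\footnote{This is the pairing that $\Phi$ measures and that the original proof uses. An illustrative sentence in \citet{HWYT} reads the permutation in the opposite direction.}
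\end{enumerate}
\end{alg}

The misclustering rate $d(\widehat\bPi,\bPi)$ is the fraction of wrongly labeled nodes, minimized over the permutations of the $K$ labels.

\subsection{Consistency under the SBM}

The cells have two different scales, $np$ and $n$. A bound of order $n\eps^2=p^{-2}$ on the total number of errors says nothing about the small cells when $p\ll n^{-1/3}$, yet Step 2 depends on them. We therefore let the tolerance depend on the cell. Write $n_i$ for the size of the cell containing $i$, and define the set of \emph{bad} nodes by
\[
\cB=\Big\{i:\ \|\bC(i)-\bQ(i)\bO\|^2\ge\frac1{2n_i}\Big\}.
\]
All other nodes are \emph{good}.

\begin{lem}\label{lem:kmeans}
On $\Omega$, we have $\|\bC-\bQ\bO\|_F\lesssim\eps$, and the bad nodes form a fraction $O(\eps^2)$ of each cell. Step 1 produces $2K$ non-empty clusters, which can be numbered so that $\cN_k\setminus\cB\subset\fc_k$ and $\cF_k\setminus\cB\subset\fd_k$ for all $k$.
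\end{lem}

\citet{HWYT} state their theorem in terms of the set
\[
\cM=\Big\{i:\ \|\bC(i)-\bQ(i)\bO\|^2\ge\frac1{2c_2n}\Big\}.
\]
The only property of the constant $c_2>0$ that we need is
\begin{equation}\label{eq:c2}
\max_i n_i\le c_2n .
\end{equation}
This always holds for $c_2=1$. It holds with probability tending to one for their constant, which is chosen so that $c_2n$ bounds every $|\cN_k|/p$ and every $|\cF_k|$ with high probability.

\begin{thm}\label{thm:main}
Assume Condition~\ref{cond}. With probability at least $1-(2K+6)e^{-c^4np/36}$, Algorithm~\ref{alg} satisfies
\[
d(\widehat\bPi,\bPi)\le\frac{|\cM|}{n}\lesssim\frac{c_2}{np^2}
\]
for every $c_2$ obeying \eqref{eq:c2}. In particular, $d(\widehat\bPi,\bPi)=O(1/(np^2))$, and the recovery is almost exact.
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} contains Theorem 3 of \citet{HWYT}, which asserts the bound with probability tending to one. That theorem also assumes their Condition 5, namely that any two rows of $\bP$ differ by a constant multiple of $p$ in some entry. This follows from Condition~\ref{cond}, because
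\begin{equation}\label{eq:sep}
\|\bP(\be_k-\be_l)\|\ge\sqrt2\,\sigma_K(\bP)\ge\sqrt2\,cp\qquad(k\ne l).
\end{equation}
\end{rmk}

\section{Discussion}\label{sec:disc}

Partial observation weakens the signal from $np$ to $np^{3/2}$, but it makes the noise easier to handle. The tail bound that we use for a fixed direction is exponentially small in $np$. In a sparse graph this cannot pay for a net in all $n$ dimensions, but it does pay for a net in the $O(np)$ dimensions indexed by the neighbors.

Optimality in Step 1 is used only in \eqref{eq:opt}, so a constant-factor approximation to $k$-means gives the same theorem with another constant. We have not treated the further results of \citet{HWYT} on degree-corrected models and on exact recovery. The latter requires row-wise control of $\bW$, which Lemma~\ref{lem:pert} does not supply.

\appendix
\section*{Appendix}

\section{Proofs of the results in Section~\ref{sec:setup}}

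\subsection{Proof of Lemma~\ref{lem:prob}}

Call a random variable $\xi$ \emph{admissible} if $\E\xi=0$, $|\xi|\le1$ and $\E\xi^2\le p$. The entries of $\bDel$ are admissible, and so is $0$. We have $e^u\le u+e^{u^2}$ for all real $u$, and $e^{sv}\le1+v(e^s-1)$ for $v\in[0,1]$ by convexity. Hence, for all real $t$,
\begin{equation}\label{eq:mgf}
\E e^{t\xi}\le\E e^{t^2\xi^2}\le1+p(e^{t^2}-1).
\end{equation}
For $|t|\le1$ the right side is at most $e^{2pt^2}$. By Markov's inequality, a sum $\zeta$ of at most $L$ independent admissible variables therefore satisfies
\begin{equation}\label{eq:tail}
\p(|\zeta|\ge3tpL)\le2e^{-t^2pL},\qquad 0<t\le1 .
\end{equation}

\paragraph{Part (a).} Apply \eqref{eq:tail} with $L=n$ and $t=c^2/6$. Except with probability $2Ke^{-c^4np/36}$, every $|\cN_k|$, and hence every $|\cF_k|$, is within $c^2np/2$ of its mean. Since $c^2np\le\E|\cN_k|\le p|\cV_k|$ and $\E|\cF_k|\ge c^2n$, part (a) follows.

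\paragraph{Reduction to independent entries.} Condition on a first row of $\bA$ for which (a) holds. This fixes $\cN$, and $m=|\cN|\le2np$. Write $\bDel=\bR+\bX_1+\bX_2$, where $\bR$ holds the first row and column, $\bX_1$ the remaining entries on or above the diagonal, and $\bX_2$ the rest. For $\cI,\cJ\subset\cN$,
\[
\|\bR\|_F^2\le2(m+np^2)\le6np,\qquad
|\one_\cI^\top\bR\one_\cJ|\le2m\le4np/\eps=4\eps n^2p^3 .
\]
Under the conditioning, each $\bX\in\{\bX_1,\bX_2\}$ has independent admissible entries $\xi_{ij}$. It suffices to prove (b) and (c) for such an $\bX$, with constants $16$ and $12$ and with total failure probability at most $3e^{-np}$.

\paragraph{Part (b).} Fix a unit vector $\bx$ supported on $\cN$ and put $z_i=\sum_j\xi_{ij}x_j$. By \eqref{eq:mgf} and Jensen's inequality for the concave maps $y\mapsto y^{x_j^2}$,
\[
\E e^{tz_i}\le\prod_j\E e^{t^2x_j^2\xi_{ij}^2}\le\prod_j\big(\E e^{t^2\xi_{ij}^2}\big)^{x_j^2}\le1+pe^{t^2}
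\qquad\text{for all real }t .
\]
Substitute $t=g/2$, where $g$ is an independent standard normal variable, and average over $g$:
\[
\E e^{z_i^2/8}=\E e^{gz_i/2}\le1+p\,\E e^{g^2/4}=1+\sqrt2\,p\le e^{2p}.
\]
The $z_i$ are independent, so $\E e^{\|\bX\bx\|^2/8}\le e^{2np}$ and $\p(\|\bX\bx\|\ge8\sqrt{np})\le e^{-6np}$.

Now take a maximal $\frac12$-separated set of unit vectors supported on $\cN$. By comparing volumes, it has at most $5^m\le e^{4np}$ points. Except with probability $e^{-2np}$, all of them satisfy $\|\bX\bx\|\le8\sqrt{np}$. Every unit vector supported on $\cN$ is within $\frac12$ of one of these points. Thus $\|\bX\bS\|\le8\sqrt{np}+\frac12\|\bX\bS\|$, that is, $\|\bX\bS\|\le16\sqrt{np}$.

\paragraph{Part (c).} For fixed $\cI,\cJ\subset\cN$, apply \eqref{eq:tail} with $L=4n^2p^2$ and $t=\eps$ to get
\[
\p\big(|\one_\cI^\top\bX\one_\cJ|\ge12\,\eps n^2p^3\big)\le2e^{-4np}.
\]
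There are $4^m\le e^{3np}$ pairs $(\cI,\cJ)$, so the bound holds for all of them except with probability $2e^{-np}$. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Let the columns of $\bU$ be the indicators of $\cN_1,\dots,\cN_K,\cF_1,\dots,\cF_K$, scaled to unit length. They are orthonormal. With $\bD_1=\diag(\sqrt{|\cN_k|})$ and $\bD_0=\diag(\sqrt{|\cF_k|})$, we have $\bB_E=\bU\bG\bU^\top$, where
\[
\bG=\begin{pmatrix}\bD_1\bP\bD_1&\bD_1\bP\bD_0\\ \bD_0\bP\bD_1&0\end{pmatrix},\qquad
\bG^{-1}=\begin{pmatrix}0&\bD_1^{-1}\bP^{-1}\bD_0^{-1}\\ \bD_0^{-1}\bP^{-1}\bD_1^{-1}&-\bD_0^{-1}\bP^{-1}\bD_0^{-1}\end{pmatrix}.
\]
The inverse is verified by multiplication. Hence $\bB_E$ has rank $2K$ and the same column space as $\bU$. Condition~\ref{cond} and Lemma~\ref{lem:prob}(a) give $\|\bP^{-1}\|\lesssim p^{-1}$, $\|\bD_1^{-1}\|\lesssim(np)^{-1/2}$ and $\|\bD_0^{-1}\|\lesssim n^{-1/2}$. No block of $\bG^{-1}$ contains $\bD_1^{-1}$ twice, so $1/\sigma_{2K}(\bB_E)=\|\bG^{-1}\|\lesssim1/(np^{3/2})$. \qed

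\subsection{Proof of Lemma~\ref{lem:pert}}

Let $\eta=\|\bB-\bB_E\|$, so that $\eta\lesssim\sqrt{np}$ by \eqref{eq:noise} and Lemma~\ref{lem:prob}(b). Since $\bB_E$ has rank $2K$, the min-max principle gives $\|(\bI-\bW\bW^\top)\bB\|=\sigma_{2K+1}(\bB)\le\eta$. Therefore $\|(\bI-\bW\bW^\top)\bB_E\|\le2\eta$. We can write $\bQ=\bB_E\bQ\bLam^{-1}$, where $\bLam$ is the diagonal matrix of non-zero eigenvalues of $\bB_E$. By Lemma~\ref{lem:signal},
\[
\|(\bI-\bW\bW^\top)\bQ\|\le2\eta/\sigma_{2K}(\bB_E)\lesssim\eps .
\]
If $s_1,\dots,s_{2K}\in[0,1]$ are the singular values of $\bQ^\top\bW$, then
\[
\|\bW-\bQ\bO\|_F^2=2\sum_j(1-s_j)\le2\sum_j(1-s_j^2)=2\|(\bI-\bW\bW^\top)\bQ\|_F^2\lesssim\eps^2,
\]
because $\bQ$ has $2K$ columns. \qed

\section{Proofs of the results in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:kmeans}}

Put $\bY=\bQ\bO$. By Lemma~\ref{lem:signal}, $\bY$ equals $\bU$ times an orthogonal matrix. Thus its rows are constant on cells, rows from different cells are orthogonal, and $\|\bY(i)\|^2=1/n_i$. In particular $\bY$ is a competitor in Step 1, so by Lemma~\ref{lem:pert},
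\begin{equation}\label{eq:opt}
\|\bC-\bY\|_F\le\|\bC-\bW\|_F+\|\bW-\bY\|_F\le2\|\bW-\bY\|_F\lesssim\eps .
\end{equation}
It follows that $\sum_{i\in\cB}1/n_i\le2\|\bC-\bY\|_F^2\lesssim\eps^2$. So the bad nodes form a fraction $O(\eps^2)$ of each cell, and every cell contains a good node.

Good nodes $i,j$ from different cells cannot have $\bC(i)=\bC(j)$, since that would give
\[
\frac1{n_i}+\frac1{n_j}=\|\bY(i)-\bY(j)\|^2\le2\|\bY(i)-\bC(i)\|^2+2\|\bC(j)-\bY(j)\|^2<\frac1{n_i}+\frac1{n_j}.
\]
Each of $\cN$ and $\cN^c$ has $K$ cells and at most $K$ clusters. Hence each has exactly $K$ clusters, one for the good nodes of each cell. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on $\Omega$. Reindexing the sum over $k$ gives $\Phi(f)^2=\sum_{k,l}(\Pin_{k\,f(l)}-\Pout_{kl})^2$. This depends only on which clusters are paired, so we may number the clusters as in Lemma~\ref{lem:kmeans}.

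Then $\fc_k$ differs from $\cN_k$ only in bad nodes of $\cN$, of which there are $O(\eps^2np)$. Likewise $\fd_k$ differs from $\cF_k$ in $O(\eps^2n)$ nodes. By Lemma~\ref{lem:prob}(a), $|\fc_k|\gtrsim np$ and $|\fd_k|\gtrsim n$, and all but a fraction $O(\eps^2)$ of each of these two clusters lies in $\cV_k$.

On $\fc_k\times\fc_l$ and on $\fc_k\times\fd_l$, the matrix $\bB$ agrees with $\bA=\E\bA+\bDel$. The entries of $\E\bA$ lie in $[0,p]$, so their average over either set is $p_{kl}+O(\eps^2p)$. By parts (c) and (b) of Lemma~\ref{lem:prob}, the averages of $\bDel$ satisfy
\[
\frac{|\one_{\fc_k}^\top\bDel\one_{\fc_l}|}{|\fc_k||\fc_l|}\lesssim\frac{\eps n^2p^3}{(np)^2}=\eps p,\qquad
\frac{|\one_{\fc_k}^\top\bDel\one_{\fd_l}|}{|\fc_k||\fd_l|}\le\frac{\|\bDel\bS\|}{\sqrt{|\fc_k||\fd_l|}}\lesssim\frac1{\sqrt n}=\eps p .
\]
Thus $\Pin_{kl}$ and $\Pout_{kl}$ both equal $p_{kl}+O(\eps p)$, and for every permutation $f$,
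\[
\Phi(f)=\Big(\sum_l\|\bP(\be_{f(l)}-\be_l)\|^2\Big)^{1/2}+O(\eps p).
\]
The first term vanishes for the identity, and by \eqref{eq:sep} it is at least $\sqrt2\,cp$ for every other $f$. Since $\eps\to0$, Step 3 selects the identity. Every good node is therefore labeled correctly.

Finally, \eqref{eq:c2} implies $\cB\subset\cM$. By the definition of $\cM$ and \eqref{eq:opt},
\[
d(\widehat\bPi,\bPi)\le\frac{|\cB|}{n}\le\frac{|\cM|}{n}\le2c_2\|\bC-\bQ\bO\|_F^2\lesssim c_2\eps^2=\frac{c_2}{np^2},
\]
which is the assertion. \qed

\begin{thebibliography}{99}

\bibitem[Chan and Li(2023)]{CL}
G.~M.~A. Chan and T.~Li.
Fitting low-rank models on egocentrically sampled partial networks.
arXiv:2303.11230, 2023.

\bibitem[Davis and Kahan(1970)]{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem[Gu\'edon and Vershynin(2016)]{GV}
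O.~Gu\'edon and R.~Vershynin.
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 165:1025--1049, 2016.

\bibitem[Han et~al.(2024)]{HWYT}
X.~Han, Y.~X.~R. Wang, Q.~Yang, and X.~Tong.
Individual-centered partial information in social networks.
\emph{Journal of Machine Learning Research}, 25(230):1--60, 2024.
Statement numbers refer to the four-author version of arXiv:2010.00729.

\bibitem[Holland et~al.(1983)]{HLL}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: First steps.
\emph{Social Networks}, 5(2):109--137, 1983.

\bibitem[Hsu et~al.(2012)]{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Lei and Rinaldo(2015)]{LR}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
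\emph{The Annals of Statistics}, 43(1):215--237, 2015.

\bibitem[Qing(2026)]{Qing}
H.~Qing.
A subsampled Davis--Kahan bound for large-scale eigenspace estimation.
arXiv:2609.09211, 2026.

\bibitem[Rohe et~al.(2011)]{RCY}
K.~Rohe, S.~Chatterjee, and B.~Yu.
Spectral clustering and the high-dimensional stochastic blockmodel.
\emph{The Annals of Statistics}, 39(4):1878--1915, 2011.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wang et~al.(2025)]{WHWW}
L.~Wang, X.~Han, Y.~Wu, and Y.~X.~R. Wang.
Local information for global network estimation in latent space models.
arXiv:2502.16504, 2025.

\bibitem[Wu et~al.(2018)]{WLZ}
Y.-J. Wu, E.~Levina, and J.~Zhu.
Link prediction for egocentrically sampled networks.
arXiv:1803.04084, 2018.

\end{thebibliography}

\end{document}
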